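\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic,array}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cell}[1]{\begin{tabular}{@{}c@{}}#1\end{tabular}}

\begin{document}

\title{Calibrated Sample Reuse for Semi-Federated Learning: Gradient Distortion and Sample Complexity under Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-federated learning (SemiFL), sensors upload raw samples to base stations, which compute gradients and aggregate them over the air.
Uploading a fresh batch in every round is slow, while a cached batch is gradually overfitted.
We study how far a cache can be reused when the samples are independent, every sample gradient has norm at most $M$, and the training algorithm keeps $m$ bits between rounds.
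We propose a scheme in which cached batches calibrate one another through aligned over-the-air sums and downlink feedback.
Over $T$ rounds in dimension $Q$, it estimates the population gradients from $N$ samples with time-averaged mean square error $\tilde O(M^2/N+M^2\min\{m^2,QT\}/N^2)$, whereas uniform convergence gives $\tilde O(M^2m/N)$.
For $T\ge Q$, we prove that this rate, capped at $M^2$, is minimax optimal up to logarithmic factors.
It follows that, for a smooth non-convex population loss, a model with $s$ retained weights can be trained to $\epsilon$-stationarity under its pruning constraint with $\tilde O(M^2/\epsilon^2+sM/\epsilon)$ samples.
The smoothness constant and the initial gap enter only logarithmically, and the individual losses need not be smooth.
For small $\epsilon$ and $s\le M/\epsilon$, this is optimal among all learning methods up to logarithmic factors: the entire training needs about as many uploads as the estimation of one gradient.
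\end{abstract}

\section{Introduction}
Massive Internet of Things networks produce far more data than their sensors can process.
Federated learning (FL) trains a model where the data is stored \cite{mcmahan}, but a low-cost sensor can seldom run back-propagation.
In the semi-federated learning (SemiFL) architecture of Ren \textit{et al.} \cite{ren}, sensors therefore send raw samples to small base stations (SBSs).
The SBSs compute gradients of pruned models, and a macro base station (MBS) sums them by over-the-air computation.
Every round begins with a new upload, and the convergence bound of \cite{ren} relies on the resulting gradients being unbiased.
However, an SBS can keep the samples it has received.
The basic question behind the sample collection latency is thus how many \emph{distinct} samples must cross the sensor uplink.

Training with fresh samples is well understood.
For a $\beta$-smooth loss with initial gap $\Delta$ and gradients bounded by $M$, the stochastic gradient method of Ghadimi and Lan \cite{ghadimi} finds an $\epsilon$-stationary point with $O(\beta\Delta M^2/\epsilon^4)$ samples.
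Fang \textit{et al.} \cite{fang} reduced the order to $\epsilon^{-3}$ when the individual losses are also smooth.
For Lipschitz non-smooth losses, Cutkosky \textit{et al.} \cite{cutkosky} reached $(\delta,\epsilon)$-stationarity with $O(\delta^{-1}\epsilon^{-3})$ samples.
Lower bounds on the number of oracle queries were proved in \cite{arjevani} and, with persistent access to old samples, in \cite{chen}.
Such bounds do not count distinct samples.
Foster \textit{et al.} \cite{foster} showed that $\tilde\Theta(\epsilon^{-2})$ distinct samples are necessary and sufficient for convex losses, and posed the non-convex case as an open problem.

The usual justification for reusing samples is uniform convergence of gradients \cite{mei,fss}.
For a general model with $Q$ weights it asks for $\tilde O(QM^2/\epsilon^2)$ samples, so the model size multiplies the cost of estimating one gradient.
Carmon \textit{et al.} \cite{carmon} obtained an additive bound $\tilde O(Q/\epsilon+1/\epsilon^2)$ for the excess risk of empirical minimizers, by an argument that uses convexity.
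For streaming FL, Zhao and Liang \cite{zhao} studied which samples to retain, and described reuse through an effective sample size.

Reuse is also the subject of adaptive data analysis.
Dwork \textit{et al.} \cite{dwork} controlled overfitting by differential privacy and by description length.
Bassily \textit{et al.} \cite{bassily} answered $k$ adaptive scalar queries, all to accuracy $\alpha$, with $\tilde O(\sqrt k/\alpha^2)$ samples.
Fingerprinting attacks show that $\sqrt k$ cannot be avoided for unrestricted analysts \cite{hu,su}.
Sharper lower bounds are known for mechanisms that must also stay close to the empirical means \cite{lyu}.
Zrnic and Hardt \cite{zrnic} obtained better guarantees for analysts with stable dynamics, and Dinur \textit{et al.} \cite{dinur} studied the memory of the answering mechanism.

\begin{table*}[t!]
\caption{Literature comparison for an unpruned model with bounded sample gradients. Here $\alpha=\epsilon/M$, $T$ is of order $\beta\Delta/\epsilon^2$, and logarithmic factors are omitted.}
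\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \textbf{\cell{Cached\\samples}} & \textbf{\cell{Non-smooth\\individual losses}} & \textbf{\cell{Polylogarithmic\\in $T$}} & \textbf{Distinct samples}\\
\hline
Fresh batches \cite{ghadimi}, as used in \cite{ren} & & \checkmark & & $T/\alpha^2$\\
\hline
Variance reduction \cite{fang} & & & & $1/\alpha^2+T/\alpha$\\
\hline
Union bound over a grid of models, cf. \cite{mei,dwork} & \checkmark & \checkmark & \checkmark & $Q/\alpha^2$\\
\hline
\cite{bassily} applied to $QT$ scalar queries & \checkmark & \checkmark & & $\sqrt{QT}/\alpha^2$\\
\hline
\textbf{This paper} & \checkmark & \checkmark & \checkmark & $1/\alpha^2+\min\{Q,\sqrt{QT}\}/\alpha$\\
\hline
\end{tabular}
\end{table*}

Table \ref{tab} collects the resulting guarantees.
Each earlier one either grows polynomially with the number of rounds or multiplies $1/\alpha^2$ by the model size.

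\subsection{Motivations and Challenges}
A training algorithm has a property that a general analyst lacks: it remembers only its current state, and pruning makes that state smaller.
Three difficulties arise in exploiting this property.
\begin{itemize}
\item Firstly, $m$ bits of memory can already bias the mean of $n$ samples by about $\sqrt{m/n}$. The bias must be removed, because a sharper analysis of the plain empirical gradient cannot help.
\item Secondly, a reference batch that is used to remove the bias becomes overfitted in turn. With a chain of references, the errors must add along the chain instead of multiplying.
\item Thirdly, the cache is spread over SBSs with different data distributions, and the MBS observes only noisy sums.
\end{itemize}

\subsection{Contributions and Organization}
All results assume independent samples and sample gradients of norm at most $M$.
The proposed scheme also assumes aligned over-the-air computation and an error-free downlink.
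\begin{itemize}
\item[1)] We propose a calibrated reuse scheme. For any training algorithm with $m$ bits of state, it achieves time-averaged gradient distortion $\tilde O(M^2/N+M^2m^2/N^2)$ from $N$ samples, with polylogarithmic dependence on the dimension $Q$ and the number of rounds $T$. With a suitable receiver noise level, $m^2$ can be replaced by $QT$ (Theorem \ref{thm:up}).
\item[2)] For $T\ge Q$, we prove a converse for schemes that must serve every such algorithm (Theorem \ref{thm:low}). This determines the minimax distortion up to logarithmic factors.
\item[3)] For a smooth non-convex population loss and a model with $s$ retained weights, we obtain $\epsilon$-stationarity under the pruning constraint from $\tilde O(M^2/\epsilon^2+sM/\epsilon)$ samples. For small $\epsilon$ and $s\le M/\epsilon$, this is optimal up to logarithmic factors (Theorem \ref{thm:stat}). The case $s=Q\le M/\epsilon$ answers the sample complexity question of \cite{foster} in that range, for bounded gradients.
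\item[4)] For unpruned models with Lipschitz non-smooth losses, we obtain $(\delta,\epsilon)$-stationarity with the same sample bound, which is polylogarithmic in $1/\delta$ (Corollary \ref{cor:ns}).
\end{itemize}
Our distortion is an average over rounds, which is weaker than the simultaneous accuracy in \cite{bassily} but suffices for training.
We do not prove that the term $sM/\epsilon$ is necessary for stationarity.

Several ingredients are borrowed.
Reweighting a sample to match reference values comes from survey calibration \cite{deville} and private multiplicative weights \cite{hr}.
We also use the regret bound of \cite{zinkevich}, an energy comparison in the spirit of \cite{hassibi}, an exponential moment bound of the type in \cite{catoni}, and the randomized Hadamard transform as in \cite{suresh}.
Receiver noise was used as a privacy mechanism in \cite{liu}.
Our nested epochs resemble the recycling of random bits in space-bounded computation \cite{inw}, and our converse adapts \cite{hu,su}.
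To our knowledge, the chain of calibrated batches and its memory bound are new.

Section II describes the network.
Section III relates convergence to gradient distortion and formulates the problem.
Section IV presents the scheme, Section V gives the optimality and latency results, and Section VI concludes.
The proofs are in the appendices.

\section{System Model}
We consider the network of \cite{ren}, with one MBS and $I$ SBSs.
The sensors of cell $i$ produce independent samples from a distribution $\mathcal D_i$, and the cell has weight $\pi_i$, where $\sum_i\pi_i=1$.
No similarity between the $\mathcal D_i$ is assumed.
A sample $z\in\mathcal Z$ includes its cell index.
We put $P=\sum_i\pi_i\mathcal D_i$ and write $Pq=\E_{z\sim P}\,q(z)$.
The population loss is $F(W)=\E_{z\sim P}f(W;z)$, where $W\in\R^Q$.

Throughout, $[x]_a^b$ denotes $x$ clipped to $[a,b]$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

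\subsubsection{Sample collection}
A total of $N$ samples is uploaded once and cached at the SBSs.
Each is requested from cell $i$ with probability $\pi_i$, so the cache is an i.i.d. sample from $P$.
Let $D_{\rm s}$ be the size of a sample, $R_i$ the uplink sum rate of cell $i$, and $N_i$ its number of uploads.
The collection latency $T^{\rm col}=\max_iD_{\rm s}N_i/R_i$ satisfies
\begin{equation}\label{eq:lat}
\frac{D_{\rm s}N}{\sum_iR_i}\le T^{\rm col}\le\frac{D_{\rm s}N}{\min_iR_i}.
\end{equation}
For a given network it is therefore of order $N$.

\subsubsection{Distributed training}
The MBS runs an \emph{$m$-bit trainer}, where $m\ge1$.
Its state in round $r$ is $v_r\in\{0,1\}^m$, and $v_1$ is fixed.
The pair $(r,v_r)$ determines a function $g_r:\mathcal Z\to\R^Q$ with $\|g_r(z)\|\le M$ for all $z$, which the SBSs can evaluate.
The trainer receives an estimate $\hat G_r$ of $Pg_r$ and computes $v_{r+1}$ from $(r,v_r,\hat G_r)$.
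Its program may depend on $P$ and on an independent random tape, but not on the cache.
Its workspace within a round is unlimited.

Typically, $v_r$ holds the model and any momentum variables, and $g_r(z)$ is the gradient of sample $z$.
Since $z$ includes its cell index, each SBS may also evaluate the gradient at its own pruned copy of the model, as in \cite{ren}.

\subsubsection{Gradient uploading and global aggregation}
In one aggregation, each SBS sends a real number.
After channel inversion, the MBS observes their sum plus independent noise $\xi\sim\mathcal N(0,\sigma^2)$.
We treat $\sigma>0$ as a design parameter, since repetition lowers it and the MBS can raise it by adding noise.
The downlink is error-free, and its latency is neglected as in \cite{ren}.

\section{Convergence Analysis and Problem Formulation}
\subsection{Convergence Analysis}
The results on stationarity use two assumptions.

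\noindent\textbf{Assumption 1.} The gradient of $F$ is $\beta$-Lipschitz, and $F(0)-\inf F\le\Delta$.

\noindent\textbf{Assumption 2.} For every $W$, the sample gradient $G(W;z)$ satisfies $\E_{z\sim P}G(W;z)=\nabla F(W)$, and $\|G(W;z)\|\le M$ for all $z$.

We do not require $G(\cdot;z)$ to be continuous.
On the other hand, the bound in Assumption 2 is stronger than the second-moment bound in \cite{ren}.
Its role is discussed in Section V.

Let the global model retain at most $s=(1-\rho)Q\ge1$ nonzero weights, where $\rho$ is the pruning rate.
We measure the stationarity of such a model by
\begin{equation}\label{eq:G}
\mathcal G_s(W)^2=8\beta\!\max_{\|V\|_0\le s}\!\big\{\langle\nabla F(W),W\!-\!V\rangle-2\beta\|V\!-\!W\|^2\big\}.
\end{equation}
Without pruning, $\mathcal G_Q(W)=\|\nabla F(W)\|$.
In general, $\mathcal G_s(W)=0$ is the $4\beta$-stationarity condition of Beck and Eldar \cite{beck}.

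\emph{Pruned gradient descent} starts from $W^1=0$ and asks for $g_r=G(W^r;\cdot)$.
It keeps the $s$ entries of $W^r-\hat G_r/(2\beta)$ that are largest in magnitude.
It then obtains $W^{r+1}$ by rounding them toward zero to multiples of $\epsilon^2/(32\beta M\sqrt s)$.
For any trainer, define the gradient distortion
\begin{equation}
\MSE=\frac1T\sum\nolimits_{r=1}^T\E\|\hat G_r-Pg_r\|^2 .
\end{equation}
The following standard descent bound does not need unbiased estimates.

\begin{lemma}\label{lem:desc}
Under Assumptions 1 and 2, pruned gradient descent satisfies
\begin{equation}\label{eq:desc}
\frac1T\sum_{r=1}^T\E\,\mathcal G_s(W^r)^2\le\frac{8\beta\Delta}{T}+6\,\MSE+\frac{\epsilon^2}{4}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

The first term in (\ref{eq:desc}) can be reduced by running more rounds.
Hence the number of uploads is decided by how small a cache can keep the distortion low over a long run.

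\subsection{Problem Formulation}
A \emph{scheme} is any randomized rule that forms $\hat G_r$ from the cache and the functions $g_1,\ldots,g_r$.
It knows $(N,m,T,Q,M)$, but it knows neither $P$ nor the program of the trainer.
We seek the minimax distortion
\begin{equation}\label{eq:prob}
\MSE^*=\sup_{\mathcal Z}\ \inf_{\rm scheme}\ \sup_{P,\ m\text{-bit trainer}}\MSE .
\end{equation}
A union bound over the $T2^m$ possible functions gives $\MSE^*=O(M^2(m+\ln T)/N)$.
We next show that the factor $m$ can be removed from the term of order $1/N$.

\section{Proposed Solution}
We pad the gradients with zeros so that $Q$ is a power of two, which at most doubles it.
Each round is divided into $Q$ slots, and each slot estimates one randomly rotated coordinate of the gradient.

The cache is divided into batches $S_0,\ldots,S_H$ of $n$ samples each.
Level $l$ attaches a weight $w_l(z)\in[0,2]$ to every sample of $S_l$, and it is consulted in a random fraction $2^{-l}$ of the slots.
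Level $0$ supplies the answers.
Whenever level $l+1$ is consulted, level $l$ adjusts its weights so as to move its estimate toward that of level $l+1$.
The weights of level $l$ are reset every $2^lL$ slots, and the interval between two resets is an \emph{epoch} of that level.
Algorithm \ref{alg} gives the details.
All its random draws are independent.

\begin{algorithm}[t!]
\caption{Calibrated Sample Reuse}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} the batch size $n\ge3$, a power of two $L$ and the noise level $\sigma$. Set $k=QT$, $H=\lceil\log_2(kn)\rceil$ and $A=2M\sqrt{\ln n}$. Collect $S_0,\ldots,S_H$.
\FOR{$r=1,\ldots,T$}
\STATE Receive $g_r$. Multiply the columns of a $Q\times Q$ Hadamard matrix by fresh uniform signs. Call its rows $u_t\in\{\pm1\}^Q$, for $t=(r-1)Q,\ldots,rQ-1$;
\FOR{$t=(r-1)Q,\ldots,rQ-1$}
\STATE For each $l$ such that $2^lL$ divides $t$, set $w_l\equiv1$;
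\STATE Put $q_t(z)=[\langle u_t,g_r(z)\rangle/A]_{-1}^{1}$;
\STATE Draw $\lambda_t\in\{0,\ldots,H\}$ with $\Pr(\lambda_t\ge l)=2^{-l}$;
\STATE For each $l\le\lambda_t$, aggregate over the air
\[ y_l(t)=\tfrac1n\textstyle\sum_{z\in S_l}w_l(z)q_t(z), \]
and let $a_l(t)$ be $[y_l(t)+\xi]_{-3}^{3}$ rounded to the nearest multiple of $1/n$;
\STATE For each $l<\lambda_t$, broadcast $a_l(t)-a_{l+1}(t)$ and set
\[ w_l(z)\leftarrow\big[w_l(z)-\tfrac14(a_l(t)-a_{l+1}(t))q_t(z)\big]_0^2; \]
\ENDFOR
\STATE \textbf{Output} $\hat G_r=\frac AQ\sum_t a_0(t)u_t$, summed over this round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Algorithm \ref{alg} uses $N=(H+1)n$ samples and satisfies the following bounds for every $P$ and every $m$-bit trainer.

(a) If $m\le L<2m$, then for every $\sigma$,
\begin{equation}\label{eq:upa}
\MSE\le CM^2H\ln n\left(\sigma^2+\frac{\ln n}{n}+\frac{m^2\ln^2n}{n^2}\right).
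\end{equation}

(b) If $L\ge QT$ and $\sigma^2=1/n+80\,QT\ln n/n^2$, then for every $m$,
\begin{equation}\label{eq:upb}
\MSE\le CM^2H\ln n\left(\frac1n+\frac{QT\ln n}{n^2}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix B.
\end{IEEEproof}

The intuition for (\ref{eq:upa}) is as follows.
When level $l$ is reset, so are all lower levels.
The trainer and those levels therefore enter the new epoch with at most $m$ bits about $S_l$, and they gain $\tilde O(m)$ more during it.
This information can cause a squared bias of order $m/n$ in one direction.
However, the \emph{sum} of the squared biases over orthogonal directions is of the same order, and calibration pays for each direction only once.
Spread over the roughly $m$ consultations in an epoch, the cost is about $1/n$ per consultation.
Reweighting cannot repair a region of probability $m/n$ that the batch misses entirely, which explains the term $m^2/n^2$.

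\textit{Complexity:}
In each round, a cached sample needs at most one gradient evaluation and one fast Hadamard transform of cost $O(Q\log Q)$.
Between rounds it needs one extra stored number.
Since $\sum_l2^{-l}<2$, a round uses fewer than $2Q$ scalar aggregations on average.
Unlike in \cite{ren}, the slots of a round are sequential and are separated by downlink feedback.

\section{Optimality and Latency Results}
The following converse holds even for noiseless links and unlimited computation.

\begin{theorem}\label{thm:low}
If $T\ge Q$, then
\begin{equation}\label{eq:low}
\frac{\MSE^*}{M^2}\ge\frac cN+c\min\left\{1,\ \frac{m^2}{N^2\ln^2(2T)},\ \frac{QT}{N^2}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix C.
\end{IEEEproof}

\begin{corollary}
For $T\ge Q$, and up to factors polylogarithmic in $2NT$, the value of problem (\ref{eq:prob}) is
\begin{equation}
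M^2\min\left\{1,\ \frac1N+\frac{\min\{m^2,QT\}}{N^2}\right\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The lower bound is (\ref{eq:low}).
For the upper bound, take $n=\lfloor N/(\lceil\log_2(kN)\rceil+1)\rfloor$.
Use the best of the two settings in Theorem \ref{thm:up} and the scheme $\hat G_r=0$, whose distortion is at most $M^2$.
The last scheme also covers $n<3$.
\end{IEEEproof}

The pointwise bound on the gradients is essential in problem (\ref{eq:prob}).
If only $P\|g_r\|^2\le M^2$ is required, Appendix C gives distortion at least $cM^2\min\{1,m/(N\ln(2T))\}$ whenever $T\ge\max\{Q,m^2\}$.

We now return to training.

\begin{theorem}\label{thm:stat}
Let Assumptions 1 and 2 hold and let $0<\epsilon\le M$.
Put $T=\lceil32\beta\Delta/\epsilon^2\rceil$ and $\ell=\ln(3QTM/\epsilon)$.

(a) With suitable parameters, pruned gradient descent served by Algorithm \ref{alg} uses
\begin{equation}\label{eq:N}
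N\le C\ell^4\left(\frac{M^2}{\epsilon^2}+\frac M\epsilon\min\{s,\sqrt{QT}\}\right)
\end{equation}
samples, and a uniformly chosen iterate $\hat W$ satisfies $\E\,\mathcal G_s(\hat W)^2\le\epsilon^2$.

(b) Suppose that $\epsilon\le\min\{M/28,\sqrt{\beta\Delta}/5\}$.
Any method that returns an $s$-sparse $\hat W$ with $\E\,\mathcal G_s(\hat W)^2\le\epsilon^2$ on all such problems needs $N\ge cM^2/\epsilon^2$ samples, even with complete access to each sampled loss.
\end{theorem}

Part (b) is the usual two-point bound, cf. \cite{foster,arjevani}, adapted to (\ref{eq:G}).
Because (\ref{eq:N}) can be bounded with only logarithmic dependence on $\beta$, smoothness can be dropped altogether.
Let $\partial_\delta F(W)$ be the Goldstein subdifferential, i.e., the convex hull of the Clarke subgradients of $F$ within distance $\delta$ of $W$.

\begin{corollary}\label{cor:ns}
Let every $f(\cdot;z)$ be $M$-Lipschitz, let $F(0)-\inf F\le\Delta$, and let $0<\epsilon\le M$ and $\delta>0$.
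Then $\tilde O(M^2/\epsilon^2+QM/\epsilon)$ samples suffice to find an unpruned $\hat W$ with $\E\,\mathrm{dist}(0,\partial_\delta F(\hat W))^2\le\epsilon^2$.
The hidden factor is polylogarithmic in $Q$, $M/\epsilon$ and $2+\Delta/(\delta\epsilon)$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{thm:stat} and Corollary \ref{cor:ns} are proved in Appendix D.
\end{IEEEproof}

Suppose that $s\le M/\epsilon$ and that $\epsilon$ is as in Theorem \ref{thm:stat}(b).
By (\ref{eq:lat}), the least worst-case collection latency of a given network is then $\tilde\Theta(M^2/\epsilon^2)$.
For example, fix $M$, $\beta$ and $\Delta$, and let $s$ be of order $1/\epsilon$.
Up to logarithmic factors, the guarantees for fresh batches, uniform convergence and calibrated reuse require $\epsilon^{-4}$, $\epsilon^{-3}$ and $\epsilon^{-2}$ uploads, respectively.
For larger $s$, the bound $\tilde O(sM/\epsilon)$ is proportional to $1-\rho$.
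Pruning the global model thus improves the guarantee on sample collection, in addition to its known effect on computation.

The saving concerns the sensor uplink only.
For $s\le M/\epsilon$, the scheme performs at most $NT=\tilde O(TM^2/\epsilon^2)$ gradient evaluations, which is the order used by fresh batches up to logarithmic factors.
The noise level that it needs is $\sigma=\tilde\Theta(\epsilon/M)$.

\section{Conclusions and Future Work}
We studied the reuse of cached sensor samples in SemiFL with bounded sample gradients.
A chain of calibrated batches attains the minimax time-averaged gradient distortion for trainers with bounded memory, up to logarithmic factors, whenever $T\ge Q$.
Consequently, a non-convex model with at most $M/\epsilon$ retained weights can be trained to $\epsilon$-stationarity with nearly the number of samples needed for one gradient.

Several questions remain.
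The trainer in Theorem \ref{thm:low} is tailored to the data distribution and is not gradient descent on a loss, so the sample complexity of stationarity for $s\gg M/\epsilon$ is not settled here.
We have not obtained a guarantee for every individual round or optimized the logarithmic factors.
It would also be useful to reduce the feedback within a round, and to allow misaligned aggregation and temporally correlated sensor data.

\appendices
\section{Proof of Lemma \ref{lem:desc}}
Write $W=W^r$ and $o=\hat G_r-\nabla F(W)$.
The pruned point $W^+$, before rounding, minimizes
\[
\psi(V)=\langle\hat G_r,V-W\rangle+\beta\|V-W\|^2
\]
over all $s$-sparse $V$.
Smoothness and Young's inequality give
\[
F(W^+)-F(W)\le\psi(W^+)+\frac{\|o\|^2}{2\beta}.
\]
For every $s$-sparse $V$, Young's inequality also gives
\[
\psi(W^+)\le\langle\nabla F(W),V-W\rangle+2\beta\|V-W\|^2+\frac{\|o\|^2}{4\beta}.
\]
Rounding moves the point by at most $\epsilon^2/(32\beta M)$, and $F$ is $M$-Lipschitz by Assumption 2.
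Minimizing over $V$, we obtain
\[
F(W^{r+1})-F(W^r)\le-\frac{\mathcal G_s(W^r)^2}{8\beta}+\frac{3\|o\|^2}{4\beta}+\frac{\epsilon^2}{32\beta}.
\]
Summing over $r$ and taking expectations proves (\ref{eq:desc}).

\section{Proof of Theorem \ref{thm:up}}
For the analysis, we apply the weight recursion to every $z\in\mathcal Z$, and write $w_{l,t}$ for the weight function used in slot $t$.
Let $\hat P_l$ denote the average over $S_l$.
For every slot, whether or not level $l$ is consulted, define
\begin{gather*}
y_l(t)=\hat P_l(w_{l,t}q_t),\qquad e_l(t)=y_l(t)-Pq_t,\\
\mathcal E_l=\frac1k\sum\nolimits_{t=0}^{k-1}\E\,e_l(t)^2 .
\end{gather*}
We have $|y_l(t)|\le2$ and $|e_l(t)|\le3$.
Both quantities are determined before $\lambda_t$ and the noises of slot $t$ are drawn.

\subsection{Reduction to Scalar Errors}
Put $\omega=\sigma^2+1/n$.
Clipping changes $y_l+\xi$ by at most $(|\xi|-1)_+\le\xi^2$, and it never increases the distance to $y_l$.
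Rounding contributes at most $1/(2n)$.
Hence, conditionally on all that precedes the noises of the slot,
\begin{equation}\tag{B-1}\label{B1}
|\E(a_l-y_l)|\le\omega,\qquad\E(a_l-y_l)^2\le2\omega .
\end{equation}

Each $u_t$ is uniform on $\{\pm1\}^Q$ and independent of $g_r$.
For fixed $z$, Hoeffding's inequality gives $\Pr(|\langle u_t,g_r(z)\rangle|>x)\le2e^{-x^2/(2M^2)}$.
Integrating this tail,
\[
\E\big(|\langle u_t,g_r(z)\rangle|-A\big)_+^2\le4M^2e^{-A^2/(2M^2)}=\frac{4M^2}{n^2}.
\]
By Jensen's inequality, the same bound holds for $\E(A\,Pq_t-\langle u_t,Pg_r\rangle)^2$.
The vectors $u_t/\sqrt Q$ of a round form an orthonormal basis, so
\[
\|\hat G_r-Pg_r\|^2=\frac1Q\sum\nolimits_t\big(Aa_0(t)-\langle u_t,Pg_r\rangle\big)^2 .
\]
We split each difference into $A(a_0-y_0)$, $Ae_0$ and the clipping error.
This gives
\begin{equation}\tag{B-2}\label{B2}
\MSE\le3A^2(2\omega+\mathcal E_0)+12M^2/n^2 .
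\end{equation}

The weights of level $H$ are always one, so $|e_H(t)|\le2$.
With probability at least $1-k2^{-H}\ge1-1/n$, no slot has $\lambda_t=H$.
Conditionally on this event, $S_H$ is an i.i.d. sample independent of all the $q_t$.
Therefore
\begin{equation}\tag{B-3}\label{B3}
\mathcal E_H\le1/n+4/n=5/n .
\end{equation}

\subsection{Comparison of Adjacent Levels}
Fix $l<H$.
Call $t$ an \emph{update slot} if $\lambda_t>l$.
In such a slot, put $d_t=a_l(t)-a_{l+1}(t)$ and define $\nu_t$ by $d_t=e_l(t)-e_{l+1}(t)+\nu_t$.
By (\ref{B1}), the conditional mean of $\nu_t$ is at most $2\omega$ in absolute value, and its conditional second moment is at most $8\omega$.
Omitting the index $t$, we have
\begin{align*}
e_l^2-e_{l+1}^2&=2e_l(d-\nu)-(d-\nu)^2\\
&\le2de_l-\tfrac12d^2+\nu^2-2\nu e_l .
\end{align*}
The last two terms have conditional mean at most $20\omega$.
Define
\[
\Gamma_l=\sum\nolimits_{t:\lambda_t>l}\big(2d_te_l(t)-\tfrac12d_t^2\big).
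\]
The event $\lambda_t>l$ has probability $2^{-l-1}$ and is independent of $(e_l(t),e_{l+1}(t))$.
Summing over update slots and taking expectations thus yields
\begin{equation}\tag{B-4}\label{B4}
\mathcal E_l\le\mathcal E_{l+1}+20\omega+\frac{2^{l+1}}{k}\E\,\Gamma_l .
\end{equation}
The coefficient of $\mathcal E_{l+1}$ is exactly one, so the errors add along the chain.

To bound $\Gamma_l$, fix an epoch $J$ of level $l$.
In the rest of this appendix, sums over $t$ run over the update slots of $J$.
Define
\[
X(z)=\sum\nolimits_td_tw_{l,t}(z)q_t(z),\qquad Y(z)=\sum\nolimits_td_tq_t(z).
\]
The contribution of $J$ to $\Gamma_l$ is
\begin{equation}\tag{B-5}\label{B5}
\Gamma_{l,J}=2(\hat P_lX-PY)-\tfrac12\sum\nolimits_td_t^2 .
\end{equation}
Fix $z$ and $x\in[0,2]$.
An update takes $w=w_{l,t}(z)$ to $w'=[w-h/4]_0^2$, where $h=d_tq_t(z)$.
Since clipping does not increase the distance to $x$,
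\[
(w-x)h\le2(w-x)^2-2(w'-x)^2+h^2/8 .
\]
The epoch starts with $w=1$.
Telescoping gives, for all $z$ and all $x\in[0,2]$ simultaneously,
\begin{equation}\tag{B-6}\label{B6}
X(z)\le xY(z)+2(x-1)^2+\tfrac18\sum\nolimits_td_t^2 .
\end{equation}

\subsection{Proof of Part (a)}
Condition on all sources of randomness except $S_l$.
These are the other batches, the tape of the trainer, the signs, the variables $\lambda_t$ and all the noises.
Let $K$ be the number of slots in $J$ with $\lambda_t\ge l$.
The \emph{record} of $J$ consists of three items:
\begin{itemize}
\item the state $v_r$ of the round in which $J$ starts;
\item the values $a_l(t)$ at the slots of $J$ with $\lambda_t\ge l$;
\item the values $a_{l+1}(t)$ at the update slots of $J$.
\end{itemize}

We claim that the record determines all $q_t$ and $d_t$ in $J$ without further reference to $S_l$.
This is immediate for $d_t$.
Since $Q$ and $2^lL$ are powers of two, $J$ either lies within one round or consists of whole rounds.
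In the first case, $v_r$ determines all the $q_t$.
In the second case, every level below $l$ is reset at the start of $J$.
Those levels and the trainer can then be simulated slot by slot from $v_r$, because their only input from the remaining levels is $a_l(t)$.
This proves the claim.

Put $m_J=0$ for the first epoch, whose initial state is fixed, and $m_J=m$ otherwise.
There are at most $e^{\Lambda_0}$ records, where
\[
\Lambda_0=m_J\ln2+2K\ln(6n+1).
\]
Each possible record defines a fixed function $Y$ and a fixed number
\[
\theta=\Big(8+2\sum\nolimits_t|d_t|\Big)^{-1},
\]
with $\theta\le1/8$ and $|\theta Y|\le1/2$.
We use the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$.
For a fixed record, independence of the samples in $S_l$ gives
\[
\E\exp\big(n\theta\,\hat P_l(Y-\theta Y^2)\big)\le(1+\theta PY)^n\le e^{n\theta PY}.
\]
Let $\Lambda$ be the positive part of the maximum, over all records, of $n\theta[\hat P_l(Y-\theta Y^2)-PY]$.
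Markov's inequality and a union bound give $\Pr(\Lambda>\Lambda_0+x)\le e^{-x}$ for $x\ge0$.
Consequently,
\begin{equation}\tag{B-7}\label{B7}
\E\Lambda\le\Lambda_0+1,\qquad\E\Lambda^2\le(\Lambda_0+2)^2 .
\end{equation}

For the record that actually occurs, apply (\ref{B6}) with $x=1-2\theta Y(z)\in[0,2]$.
Since $8\theta^2\le\theta$, we get $X\le Y-\theta Y^2+\frac18\sum_td_t^2$.
Therefore
\[
\hat P_lX-PY\le\frac\Lambda n\Big(8+2\sum\nolimits_t|d_t|\Big)+\frac18\sum\nolimits_td_t^2 .
\]
Substituting into (\ref{B5}) and maximizing over each $|d_t|$,
\begin{align*}
\Gamma_{l,J}&\le\frac{16\Lambda}{n}+\sum\nolimits_t\Big(\frac{4\Lambda}{n}|d_t|-\frac{d_t^2}{4}\Big)\\
&\le\frac{16\Lambda}{n}+\frac{16K\Lambda^2}{n^2}.
\end{align*}
If $K=0$, then $\Gamma_{l,J}=0$.
If $K\ge1$, then $\Lambda_0+2\le C(m_J+K\ln n)$.
In both cases, (\ref{B7}) bounds the conditional mean of $\Gamma_{l,J}$ by
\[
C\,\frac{m_J+K\ln n}{n}+C\,\frac{Km^2+K^3\ln^2n}{n^2}.
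\]

We now remove the conditioning.
The variable $K$ is binomial with mean $\kappa_J=2^{-l}|J|\le L<2m$.
Hence $\E K^3\le\kappa_J^3+3\kappa_J^2+\kappa_J\le20m^2\kappa_J$.
Summing over the epochs of level $l$, we have
\[
\sum\nolimits_J\kappa_J=k2^{-l},\qquad\sum\nolimits_Jm_J\le\frac{mk}{2^lL}\le k2^{-l}.
\]
It follows that
\[
\E\,\Gamma_l\le Ck2^{-l}\Big(\frac{\ln n}{n}+\frac{m^2\ln^2n}{n^2}\Big).
\]
Insert this into (\ref{B4}) and sum over $l<H$.
Together with (\ref{B2}) and (\ref{B3}), this proves (\ref{eq:upa}).

\subsection{Proof of Part (b)}
Each level now has a single epoch.
Fix one position in $S_l$.
Let $z$ be the sample in that position, and let $z'$ be an independent copy.
Condition on all randomness except $z$, $z'$ and the noises of level $l$.
Let $K$ be the number of slots with $\lambda_t\ge l$.
We may assume $K\ge1$, since otherwise $\Gamma_l=0$.

The sample $z$ influences the run only through the $K$ received values $y_l(t)+\xi$.
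In particular, these values determine the functions $X$ and $Y$.
Let $\mathbb P$ be the joint law of $z$, $z'$ and the received values.
Let $\mathbb P'$ be their law when the algorithm uses $z'$ in place of $z$.
The received values have the same marginal law in both cases, and under $\mathbb P'$ they are independent of $z$.
With $Z=d\mathbb P'/d\mathbb P$, and with expectations taken under $\mathbb P$, we therefore have
\begin{equation}\tag{B-8}\label{B8}
\E[Z\,Y(z)]=\E[PY].
\end{equation}

Given the earlier received values, the replacement shifts the mean of the next one by at most $4/n$.
Thus $Z=\exp\sum_{j=1}^K(\chi_j\zeta_j-\chi_j^2/2)$, where the $\zeta_j$ are independent standard Gaussian variables and the $\chi_j$ are predictable with $|\chi_j|\le4/(n\sigma)$.
Put $\tau=16K/(n\sigma)^2$.
The exponential martingale gives
\[
\E Z^p\le e^{p(p-1)\tau/2},\qquad p\ge1 .
\]
Our choice of $\sigma$ ensures that $\tau\le\min\{16K/n,\,1/(5\ln n)\}$.
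Taking $p=2$ gives $\E(Z-1)^2\le e^\tau-1\le2\tau$.
Taking $p=1+1/(2\tau)$ gives
\[
\E(Z-2)_+\le2^{1-p}\,\E Z^p\le2e^{-1/(5\tau)}\le2/n .
\]

Apply (\ref{B6}) with $x=\min\{Z,2\}=Z-(Z-2)_+$.
Using (\ref{B8}) and $|Y|\le6K$, we obtain
\[
\E\Big[X(z)-PY-\tfrac18\sum\nolimits_td_t^2\Big]\le\frac{12K}{n}+4\tau\le\frac{76K}{n}.
\]
Remove the conditioning and average over the $n$ positions.
By (\ref{B5}), $\E\,\Gamma_l\le152\,k2^{-l}/n$.
Now (\ref{B2})--(\ref{B4}) give (\ref{eq:upb}).

\section{Proof of Theorem \ref{thm:low}}
All cells have the same distribution in this proof.

For $0<\vartheta\le1/2$, two sign variables with means $\pm\vartheta$ have Kullback--Leibler divergence at most $4\vartheta^2$.
By Pinsker's inequality, the laws of $N$ independent copies satisfy
\begin{equation}\tag{C-1}\label{C1}
\mathrm{TV}\le\vartheta\sqrt{2N}.
\end{equation}
Take $g_r(z)=(Mz,0,\ldots,0)$ in every round and $\vartheta=1/(4\sqrt N)$.
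The two-point method then gives $\MSE^*\ge cM^2/N$.

For the second term of (\ref{eq:low}), put
\[
U=\left\lfloor\min\Big\{\frac{m}{4\log_2(2T)},\ \sqrt{QT},\ N\Big\}\right\rfloor,\qquad\gamma=\frac{U}{100N}.
\]
If $U<10^4$, that term is at most $C/N$ and is already covered.
We therefore assume $U\ge10^4$.

\subsection{The Random Instance}
For $r\le T$, draw $p_r$ uniformly from $[-1,1]^Q$.
For $j\le U$, draw $x_{j,r}\in\{\pm1\}^Q$ with independent coordinates and mean $p_r$.
Also draw a uniform key $\eta_j=(\eta_{j,1},\ldots,\eta_{j,T})\in\{\pm1\}^{QT}$.
Apart from the stated dependence on $p_r$, all draws are independent.

The sample space consists of a null symbol and all pairs $(j,\eta)$.
The distribution $P$ gives mass $\gamma/U$ to each $(j,\eta_j)$, and the remaining mass to the null symbol.

The trainer maintains an active set $\mathcal A_r$, initially $\{1,\ldots,U\}$.
Its function is zero at the null symbol, and
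\[
g_r(j,\eta)=\frac{M}{\sqrt Q}\,\mathbf 1\{j\in\mathcal A_r\}\;x_{j,r}\odot\eta_{j,r}\odot\eta^{(r)},
\]
where $\eta^{(r)}$ is block $r$ of $\eta$ and $\odot$ is the entrywise product.
Thus
\[
Pg_r=\frac{M\gamma}{\sqrt Q}\,\bar x_r,\qquad\bar x_r=\frac1U\sum\nolimits_{j\in\mathcal A_r}x_{j,r}.
\]

Let $b_r\in\{\pm1\}^Q$ be the sign vector of $\hat G_r$.
The score of $j$ starts at zero and changes by $\langle b_r,x_{j,r}-p_r\rangle$ in each round in which $j$ is active.
The trainer stores the sum of these increments, each rounded to the nearest multiple of $1/T$.
The stored score is therefore within one of the exact score.
An index becomes permanently inactive once its stored score reaches $10\sqrt{QT}+1$.

A stored score takes at most $4QT^2+1\le(2T)^3$ values, and the stored scores determine $\mathcal A_r$.
For each fixed $(p,x,\eta)$, this is thus an $m$-bit trainer.
An increment is at most $2Q$ and $Q\le T$, so no exact score ever exceeds $14\sqrt{QT}$.

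\subsection{Analysis of the Scores}
Let $\mathcal V$ be the set of indices that occur in the cache.
Then $\E|\mathcal V|\le\gamma N=U/100$.

Condition on the cache, the randomness of the scheme, and all variables of the rounds before $r$.
For $j\notin\mathcal V$, the block $\eta_{j,r}$ is still uniform.
The products $x_{j,r}\odot\eta_{j,r}$ for these $j$ are therefore independent of $p_r$ and of all the vectors $x_{\cdot,r}$.
After conditioning on these products too, $b_r$ is a function of the $x_{j,r}$ with $j\in\mathcal V\cap\mathcal A_r$.
This has two consequences.

First, for $j\notin\mathcal V$, the exact score is a martingale whose increments have conditional variance at most $Q$.
By Doob's inequality, $j$ becomes inactive with probability at most $1/100$.
The expected fraction of inactive indices is thus at most $0.02$.
Hence, for every round $r$ and coordinate $i$,
\begin{equation}\tag{C-2}\label{C2}
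\E|\bar x_{r,i}-p_{r,i}|\le0.02+U^{-1/2}\le0.03 .
\end{equation}

Second, let $h=|\mathcal V\cap\mathcal A_r|$.
Under the uniform prior, the posterior mean of $p_r$ given the $h$ observed vectors is their sum divided by $h+2$.
This gives the fingerprinting identity
\[
\E\sum\nolimits_{j\in\mathcal V\cap\mathcal A_r}\langle b_r,x_{j,r}-p_r\rangle=2\,\E\langle b_r,p_r\rangle .
\]
Summing over $r$ and using the upper bound on the scores,
\begin{equation}\tag{C-3}\label{C3}
\frac1{QT}\sum\nolimits_r\E\langle b_r,p_r\rangle\le\frac{7\,\E|\mathcal V|}{\sqrt{QT}}\le0.07 .
\end{equation}

Put $\hat x_r=\sqrt Q\,\hat G_r/(M\gamma)$.
Since $b_r$ is its sign vector, $b_{r,i}p_{r,i}\ge|p_{r,i}|-2|\hat x_{r,i}-p_{r,i}|$.
Also, $\E|p_{r,i}|=1/2$.
By (\ref{C3}), the average of $\E|\hat x_{r,i}-p_{r,i}|$ over $r$ and $i$ is at least $0.215$.
By (\ref{C2}), the average of $\E|\hat x_{r,i}-\bar x_{r,i}|$ is then at least $0.185$.
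Jensen's inequality shows that the distortion, averaged over the random instance, is at least $M^2\gamma^2/30$.
For every scheme, some fixed instance has at least this distortion, which proves (\ref{eq:low}).

Finally, multiply each $g_r$ by $\gamma^{-1/2}$.
Then $P\|g_r\|^2\le M^2$, and the distortion is at least $M^2\gamma/30$.
Together with the bound $cM^2/N$, this proves the statement on second moments in Section V.

\section{Proofs of Theorem \ref{thm:stat} and Corollary \ref{cor:ns}}
\subsection{Proof of Theorem \ref{thm:stat}(a)}
By Lemma \ref{lem:desc} and the choice of $T$, it suffices to ensure $\MSE\le\epsilon^2/12$.

Algorithm \ref{alg} always gives $\|\hat G_r\|\le3A$.
Pruning and rounding toward zero do not increase the norm.
Every iterate is therefore an $s$-sparse grid point of norm at most $3AT/(2\beta)$.
Listing its positions and values takes
\[
m=O\big(s\ln(QTnM/\epsilon)\big)
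\]
bits.
Transitions that cannot occur in a run are defined arbitrarily, which makes pruned gradient descent an $m$-bit trainer.

For a large absolute constant $C_1$, choose
\[
n=\Big\lceil C_1\ell^3\Big(\frac{M^2}{\epsilon^2}+\frac M\epsilon\min\{s,\sqrt{QT}\}\Big)\Big\rceil .
\]
Then $\ln n$, $H$ and $m/s$ are all $O(\ell\ln C_1)$.
If $s\le\sqrt{QT}$, apply (\ref{eq:upa}) with $\sigma^2=\epsilon^2/(C_1M^2\ell^2)$.
Otherwise, apply (\ref{eq:upb}).
In both cases, $\MSE\le C\epsilon^2(\ln C_1)^6/C_1$, which is at most $\epsilon^2/12$ when $C_1$ is large enough.
Since $N=(H+1)n$, this proves (\ref{eq:N}).

\subsection{Proof of Theorem \ref{thm:stat}(b)}
Let $\varphi(W)=\beta\|W\|^2/2$ for $\|W\|\le M/(2\beta)$, and continue $\varphi$ linearly in $\|W\|$, with slope $M/2$, outside this ball.
Take $f(W;z)=\varphi(W)-zW_1$, where $z\in\{\pm M/2\}$ has mean $7\epsilon$ or $-7\epsilon$.
Both problems satisfy Assumptions 1 and 2, since their initial gap is $49\epsilon^2/(2\beta)\le\Delta$.

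We claim that no $s$-sparse $W$ has $\mathcal G_s(W)\le2\epsilon$ in both problems.
Optimizing (\ref{eq:G}) along a line shows that $\mathcal G_s(W)\ge|\langle\nabla F(W),u\rangle|$ for every unit vector $u$ supported on the support of $W$.
Suppose that $W$ violates the claim.
\begin{itemize}
\item If $W_1\ne0$, take $u$ to be the first coordinate vector. The two partial derivatives differ by $14\epsilon$, which is a contradiction.
\item If $W_1=0$, then either $W=0$ or the choice $u=W/\|W\|$ gives $\min\{\beta\|W\|,M/2\}\le2\epsilon$. In both cases, $\beta\|W\|\le2\epsilon$. In the problem with positive mean, the choice $V=(7\epsilon/(4\beta),0,\ldots,0)$ gives $\mathcal G_s(W)^2\ge49\epsilon^2-8\beta^2\|W\|^2\ge17\epsilon^2$, which is again a contradiction.
\end{itemize}

By Markov's inequality, a method with $\E\,\mathcal G_s(\hat W)^2\le\epsilon^2$ therefore identifies the problem with probability at least $3/4$.
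This requires $\mathrm{TV}\ge1/2$.
Applying (\ref{C1}) with $\vartheta=14\epsilon/M$ gives $N\ge M^2/(1568\,\epsilon^2)$.

\subsection{Proof of Corollary \ref{cor:ns}}
Let $u$ be uniform in the unit ball and put $F_\delta(W)=\E F(W+\delta u)$.
For an $M$-Lipschitz $F$, it is shown in \cite{lin} that $F_\delta$ has a $(CM\sqrt Q/\delta)$-Lipschitz gradient, and that $\nabla F_\delta(W)\in\partial_\delta F(W)$.
Moreover, $F_\delta(0)-\inf F_\delta\le\Delta+\delta M$.

Attach an independent $u$ to each cached sample.
Set $G(W;z,u)=\nabla f(W+\delta u;z)$ where this gradient exists, and zero elsewhere.
By Rademacher's theorem and dominated convergence, $G$ satisfies Assumption 2 for $F_\delta$.
Theorem \ref{thm:stat}(a), applied to $F_\delta$ with $s=Q$, completes the proof.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
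\bibitem{ren} J. Ren, W. Ni, H. Tian, and G. Nie, ``Convergence analysis and latency minimization for semi-federated learning in massive IoT networks,'' arXiv:2310.02550, 2023.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, no. 4, 2013.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{cutkosky} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{Proc. ICML}, 2023.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
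\bibitem{chen} Q. Chen \emph{et al.}, ``Matching complexity for second-order stationary point with sample reuse,'' arXiv:2610.16832, 2026.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{Proc. COLT}, 2019.
\bibitem{mei} S. Mei, Y. Bai, and A. Montanari, ``The landscape of empirical risk for nonconvex losses,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{fss} D. J. Foster, A. Sekhari, and K. Sridharan, ``Uniform convergence of gradients for non-convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{carmon} D. Carmon, R. Livni, and A. Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{zhao} Z. Zhao and B. Liang, ``Adaptive data admission and retention for streaming federated learning,'' arXiv:2607.23987, 2026.
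\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{Proc. STOC}, 2016.
\bibitem{hu} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' in \emph{Proc. FOCS}, 2014.
\bibitem{su} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' in \emph{Proc. COLT}, 2015.
\bibitem{lyu} X. Lyu and K. Talwar, ``Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis,'' in \emph{Proc. STOC}, 2025.
\bibitem{zrnic} T. Zrnic and M. Hardt, ``Natural analysts in adaptive data analysis,'' in \emph{Proc. ICML}, 2019.
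\bibitem{dinur} I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou, ``On differential privacy and adaptive data analysis with bounded space,'' in \emph{Proc. EUROCRYPT}, 2023.
\bibitem{deville} J.-C. Deville and C.-E. S\"arndal, ``Calibration estimators in survey sampling,'' \emph{J. Amer. Statist. Assoc.}, vol. 87, 1992.
\bibitem{hr} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{Proc. FOCS}, 2010.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, no. 2, 1996.
\bibitem{catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 48, no. 4, 2012.
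\bibitem{suresh} A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, ``Distributed mean estimation with limited communication,'' in \emph{Proc. ICML}, 2017.
\bibitem{liu} D. Liu and O. Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 1, 2021.
\bibitem{inw} R. Impagliazzo, N. Nisan, and A. Wigderson, ``Pseudorandomness for network algorithms,'' in \emph{Proc. STOC}, 1994.
\bibitem{beck} A. Beck and Y. C. Eldar, ``Sparsity constrained nonlinear optimization: Optimality conditions and algorithms,'' \emph{SIAM J. Optim.}, vol. 23, no. 3, 2013.
\bibitem{lin} T. Lin, Z. Zheng, and M. I. Jordan, ``Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2022.
\end{thebibliography}

\end{document}
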